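\documentclass{amsart}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tu}{\mathbf{u}}
\newcommand{\tv}{\mathbf{v}}
\newcommand{\td}{\mathbf{d}}
\newcommand{\tg}{\mathbf{g}}
\newcommand{\tw}{\mathbf{w}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Inc}{\mathcal{I}_{\mathrm{nc}}}
\newcommand{\Icut}{\mathcal{I}_{\mathrm{cut}}}
\newcommand{\transp}{\mathsf{T}}

\title[B-Stationarity for Gradient-$L^0$-Constrained Problems]
{A Short Proof of the Nodal Characterization of B-Stationarity
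for Gradient-$L^0$-Constrained Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$L^0$ constraints, gradient sparsity, Bouligand stationarity}

\begin{document}

\begin{abstract}
For finite element problems with a bound on the measure of the support of the
gradient, Dittrich, Herberg, Herzog and M\"uller characterized Bouligand
stationarity by the vanishing of sums of partial derivatives of the objective
over certain connected sets of vertices. Their proof first determines the
tangent cone to the feasible set. We give a proof in three short paragraphs
that needs neither this cone's description nor any auxiliary lemma. It shows
directly that the linearized objective is constant on all nearby feasible
points. The argument also yields a sharp radius of local optimality for convex
objectives, and it applies to the constrained Potts model.
\end{abstract}

\maketitle

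\section{Introduction}
\label{section:introduction}

Solutions that are constant on large parts of their domain are sought in image
reconstruction and in optimal control. One way to obtain them is to limit the
size of the region in which the solution may vary.

In \citet{DHHM}, the authors studied problems of the type
\begin{equation}
\label{eq:problem:finite-elements}
\begin{aligned}
  \text{Minimize} \quad & f(u_h) \quad \text{where } u_h \in U_h \\
  \text{s.\,t.} \quad & \|\nabla u_h\|_0 \le K .
\end{aligned}
\end{equation}
Here $U_h$ consists of the continuous, piecewise affine functions on a
simplicial mesh, and $\|\nabla u_h\|_0$ is the measure of the set where
$\nabla u_h \neq 0$. The result they designate as their main one, Theorem~4.12,
expresses Bouligand stationarity (B-stationarity) for
\eqref{eq:problem:finite-elements} through conditions on connected sets of
vertices. Its proof has two stages. First, the tangent cone is computed
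(Lemmas~4.4, 4.8 and~4.9 and Theorem~4.10 there). Second, a tangent direction is
split along maximal connected sets of equal value, and a maximality argument
shows that the pieces are admissible.

Tangent cones for sparsity constraints were determined earlier in
\citet[Theorem~3.15]{BLPW} and, for arbitrary finite unions of subspaces, in
\citet[Proposition~2.1]{XiaoYe}. Signals on a graph with sparse differences form
such a union, and \citet{NDEG} describe its subspaces by connected components.
These results can be combined into another proof of the theorem, which again
passes through a formula for the tangent cone.

\subsection*{Contributions}

We prove the theorem without computing the tangent cone. Instead of a tangent
direction, we decompose the difference between the given point and a nearby
\emph{feasible point}. The feasibility of that second point is precisely the
inequality that makes all pieces admissible. The linearized objective thus takes
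the same value at both points, and tangent directions enter only through a final
passage to the limit. No result from the literature is used.

The characterization is due to \citet{DHHM}, and so is the use of indicator
vectors as test directions. Splitting into connected components appears in their
proof and in \citet{NDEG}. That supports cannot shrink under small perturbations
is a standard observation; it is also used in \citet[proof of Theorem~6]{HJT} to
obtain an exact orthogonality relation for a multiplier along feasible
sequences. Our contribution is the arrangement of these ideas around
statement~(\ref{item:linearization}) of Theorem~\ref{theorem:main}, which makes
the first stage and the maximality argument unnecessary.

\subsection*{Structure}

Section~\ref{section:preliminaries} describes the setting.
Section~\ref{section:optimality} contains the theorem and its proof, followed by
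two consequences that the proof does not depend on. The symbols are listed in
Appendix~\ref{section:notation}.

\section{Notation and Preliminaries}
\label{section:preliminaries}

Let a bounded polyhedral domain $\Omega \subseteq \R^d$ carry a conforming
simplicial mesh with vertices $1, \ldots, n_V$ and cells $S_1, \ldots, S_{n_S}$.
We identify $u_h \in U_h$ with its vector $\tu \in \R^{n_V}$ of nodal values. We
call $\tu$ \emph{constant on} $S_i$ if its values at the vertices of $S_i$
agree, which is the case exactly when $\nabla u_h = 0$ on $S_i$. Put
\[
  \Inc(\tu) \coloneqq \{ i \mid \tu \text{ is not constant on } S_i \} .
\]
Fix $K \ge 0$ and weights $\nu_i > 0$, and write
$\nu(I) \coloneqq \sum_{i \in I} \nu_i$. We consider the problem
\begin{equation}
\label{eq:problem}
  \text{Minimize} \quad f(\tu) \quad \text{where }
  \tu \in F \coloneqq \{ \tv \in \R^{n_V} \mid \nu(\Inc(\tv)) \le K \} .
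\end{equation}
When the weights are the cell volumes, this is
\eqref{eq:problem:finite-elements}. In \citet{DHHM} the constraint is written as
$\sum_{i \colon \tw(\tu)_i \neq 0} \nu_i \le K$, for a map $\tw$ whose $i$-th
component vanishes exactly when $\tu$ is constant on $S_i$. Every such map gives
the same set~$F$.

\begin{assumption}[Existence of the gradient]
\label{assumption:gradient}
At the point $\tu \in F$ under consideration,
$f \colon \R^{n_V} \to \R \cup \{+\infty\}$ is finite and has directional
derivatives $f'(\tu)\,\td = \nabla f(\tu)^\transp \td$ for all
$\td \in \R^{n_V}$.
\end{assumption}

This is the property of $f$ on which the original statement and proof rely; see
Remark~\ref{remark:differentiability}. We assume nothing else about~$f$.

The \emph{tangent cone} $\cT_F(\tu)$ is the set of all limits
\begin{equation}
\label{eq:tangent-direction}
  \td = \lim_{k \to \infty} \frac{\tu^{(k)} - \tu}{\tau^{(k)}}
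  \quad \text{with} \quad
  \tu^{(k)} \in F, \quad \tu^{(k)} \to \tu, \quad \tau^{(k)} \searrow 0 ,
\end{equation}
and $\tu$ is \emph{B-stationary} if $f'(\tu)\,\td \ge 0$ for every
$\td \in \cT_F(\tu)$.

\begin{definition}[Cut cells, admissible sets of vertices]
\label{definition:admissible}
Let $V \subseteq \{1, \ldots, n_V\}$.
\begin{enumerate}
\item $V$ is \emph{connected} if any two of its vertices are joined by a path of
  mesh edges that stays in~$V$.
\item $V$ \emph{cuts} $S_i$ if $S_i$ has a vertex in $V$ and a vertex
  outside~$V$. The set of these indices $i$ is denoted by $\Icut(V)$.
\item The \emph{admissible sets} at $\tu \in F$ are the members of
  \[
    \cV(\tu) \coloneqq \bigl\{ V \bigm| V \text{ is connected and }
    \nu\bigl(\Inc(\tu) \cup \Icut(V)\bigr) \le K \bigr\} .
  \]
\end{enumerate}
\end{definition}

This is the family $\cV(\tu)$ of \citet[Theorem~4.12]{DHHM}. There, the cut
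cells are described as those incident to $V$ but not covered by it, and the
weight of the union is written as the sum
$\nu(\Inc(\tu)) + \nu(\Icut(V) \setminus \Inc(\tu))$. We denote the indicator
vector of $V$ by $\chi_V \in \{0,1\}^{n_V}$.

\section{Optimality Conditions for Gradient Sparsity}
\label{section:optimality}

\subsection{Nodal Characterization of B-Stationarity}

The equivalence of the first two statements below is
\citet[Theorem~4.12]{DHHM}.

\begin{theorem}[Characterization of B-stationarity]
\label{theorem:main}
Let $\tu \in F$ satisfy Assumption~\ref{assumption:gradient}, and put
$\tg \coloneqq \nabla f(\tu)$. The following statements are equivalent:
\begin{enumerate}
\item \label{item:stationary}
  $\tu$ is a B-stationary point of \eqref{eq:problem}.
\item \label{item:sums}
  $\sum_{\ell \in V} \tg_\ell = 0$ for all $V \in \cV(\tu)$.
\item \label{item:linearization}
  $\tg^\transp (\tv - \tu) = 0$ for all $\tv \in F$ with
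  $\Inc(\tu) \subseteq \Inc(\tv)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\ref{item:stationary}) $\Rightarrow$ (\ref{item:sums}):
Let $V \in \cV(\tu)$. Both $\tu$ and $\chi_V$ are constant on every cell outside
$\Inc(\tu) \cup \Icut(V)$, a set of weight at most~$K$. Hence
$\tu + t \, \chi_V \in F$ for all $t \in \R$. Thus $\chi_V$ and $-\chi_V$ are
both tangent, and $\tg^\transp \chi_V = 0$.

\smallskip
(\ref{item:sums}) $\Rightarrow$ (\ref{item:linearization}):
Given $\tv$, keep all vertices of the mesh, but only the edges of the cells on
which $\tv$ is constant. Let $V_1, \ldots, V_p$ be the connected components of
this graph. On those cells $\tu$ is constant too, so $\tv - \tu$ takes a single
value $a_j$ on $V_j$. Each of those cells has all its vertices in one component,
so none of them is cut by $V_j$. Therefore
$\Inc(\tu) \cup \Icut(V_j) \subseteq \Inc(\tv)$. Since $\tv$ is feasible, this
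gives $V_j \in \cV(\tu)$, and
\[
  \tg^\transp (\tv - \tu)
  = \sum_{j=1}^p a_j \sum_{\ell \in V_j} \tg_\ell = 0 .
\]

(\ref{item:linearization}) $\Rightarrow$ (\ref{item:stationary}):
Let $\td$ be as in \eqref{eq:tangent-direction}. Distinct nodal values of $\tu$
remain distinct under small perturbations, so
$\Inc(\tu) \subseteq \Inc(\tu^{(k)})$ for large~$k$. For these $k$ we have
$\tg^\transp (\tu^{(k)} - \tu) = 0$. Dividing by $\tau^{(k)}$ and letting
$k \to \infty$ yields $\tg^\transp \td = 0$.
\end{proof}

\begin{remark}[On the differentiability assumption]
\label{remark:differentiability}
Assumption~4.7 of \citet{DHHM} is worded as Hadamard directional
differentiability. Their theorem, however, involves $\nabla f(\tu)$, and its
proof uses $f'(\tu)\,\td = \nabla f(\tu)^\transp \td$.
Assumption~\ref{assumption:gradient} makes this convention explicit. It cannot
be replaced by the mere existence of partial derivatives. Indeed, take a single
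cell in one dimension and $K = \nu_1$, so that $F = \R^2$, and let
$f(x) = \|x\|_2^2 - \min\{|x_1|, |x_2|\}$. This function is continuous, radially
unbounded and Hadamard directionally differentiable. Both partial derivatives
vanish at the origin, but the derivative there in direction $(1,1)$ is~$-1$.
\end{remark}

\subsection{Local Optimality for Convex Objectives}

Stationarity is known to imply local optimality in related cardinality problems
with convex data; see, e.g., \citet{ZXQ} for the penalized case.
Statement~(\ref{item:linearization}) provides an explicit neighborhood. Let
\[
  \delta(\tu) \coloneqq \min_{i \in \Inc(\tu)}
  \Bigl( \max_{S_i} u_h - \min_{S_i} u_h \Bigr) > 0 ,
  \qquad \min \emptyset \coloneqq +\infty .
\]

\begin{corollary}[Radius of local optimality]
\label{corollary:radius}
In the setting of Theorem~\ref{theorem:main}, let $f$ be convex and $\tu$ be
B-stationary. Then $f(\tv) \ge f(\tu)$ for all $\tv \in F$ with
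$\|\tv - \tu\|_\infty < \delta(\tu)/2$.
\end{corollary}

\begin{proof}
Each cell in $\Inc(\tu)$ has vertices $\ell, m$ with
$\tu_\ell - \tu_m \ge \delta(\tu)$, and then $\tv_\ell > \tv_m$. Hence
$\Inc(\tu) \subseteq \Inc(\tv)$. Convexity and
statement~(\ref{item:linearization}) give
$f(\tv) - f(\tu) \ge \tg^\transp (\tv - \tu) = 0$.
\end{proof}

\begin{example}[Sharpness of the radius]
Divide $\Omega = (0,2)$ into two cells of weight~$1$, and let $K = 1$,
$\tu = (0,0,2)^\transp$ and $f(x) = x_1 - x_2 + \frac12 \|x - \tu\|_2^2$. The
nonempty admissible sets are $\{1,2\}$, $\{3\}$ and $\{1,2,3\}$. Since
$\tg = (1,-1,0)^\transp$, the point $\tu$ is B-stationary. The feasible point
$\tv = (-1,1,1)^\transp$ satisfies $\|\tv - \tu\|_\infty = 1 = \delta(\tu)/2$
and $f(\tv) = -\frac12 < 0 = f(\tu)$.
\end{example}

\subsection{The Constrained Potts Model}

In the image reconstruction problem of \citet[Section~5.3]{DHHM}, the vertices
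are pixels with values in $\R^c$. The constraint bounds the total weight of the
pairs of neighboring pixels whose values differ. The nodal characterization is
not extended to this problem there. Our proof uses only one property of the
mesh, namely that the vertices of a cell are pairwise joined by edges. We may
therefore let the neighboring pairs serve as both cells and edges.

\begin{corollary}[B-stationarity for the Potts model]
Theorem~\ref{theorem:main} holds for the constrained Potts model, where
$\tg_\ell \in \R^c$ is the gradient of $f$ with respect to the value of
pixel~$\ell$.
\end{corollary}

\begin{proof}
In the first implication, replace $\chi_V$ by the image that equals an arbitrary
$a \in \R^c$ on $V$ and vanishes elsewhere. This gives
$a^\transp \sum_{\ell \in V} \tg_\ell = 0$ for all~$a$. In the second
implication, $a_j$ lies in $\R^c$, and the final sum reads
$\sum_j a_j^\transp \sum_{\ell \in V_j} \tg_\ell$. The third implication is
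unchanged.
\end{proof}

\appendix
\section{Notation}
\label{section:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$\nu(I)$ & total weight of the cells with indices in $I$ \\
$\Inc(\tu)$ & indices of the cells on which $\tu$ is not constant \\
$F$, $\cT_F(\tu)$ & feasible set \eqref{eq:problem} and tangent cone
  \eqref{eq:tangent-direction} \\
$\Icut(V)$ & indices of the cells cut by $V$
  (Definition~\ref{definition:admissible}) \\
$\cV(\tu)$ & admissible sets of vertices
  (Definition~\ref{definition:admissible}) \\
$\chi_V$ & indicator vector of $V$ \\
$\delta(\tu)$ & smallest nonzero oscillation of $u_h$ on a cell \\
\bottomrule
\end{tabular}
\end{center}

\end{document}
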